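# Policy Iteration is Linear in the Dimension for Stochastic LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of steps that exact policy iteration takes on the linear quadratic regulator with multiplicative noise. We show that the worst case is $\widetilde\Theta(d_x)$, where $d_x$ is the state dimension and the tilde hides logarithms of the dimension and of the initial cost. The lower bound holds with Gaussian noise on the state matrix alone. It implies that every dimension-free guarantee must grow polynomially with the effective horizon, even for noiseless systems. The upper bound depends on the horizon only through its logarithm.

For the lower bound, we first let the cost change between iterations, and design in the frequency domain a run that keeps an error in the policy alive for as long as we choose. We then use multiplicative noise to make the algorithm's own value functions generate the changing costs.

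## 1 Introduction

Many reinforcement learning algorithms alternate between evaluating a policy and acting greedily with respect to its value. Policy iteration (Howard, 1960) is the exact form of this scheme. Its step count matters in learning because each evaluation typically calls for a new batch of data.

For finite Markov decision processes the step count is well understood. It is polynomial when the discount factor is fixed (Ye, 2011) and can be exponential otherwise (Fearnley, 2010). For the linear quadratic regulator (LQR), policy iteration is Newton's method on a Riccati equation, so it eventually converges quadratically. This says nothing about how long the initial phase lasts. We ask:

> *How many steps does policy iteration need to solve a stochastic linear-quadratic problem from an arbitrary stabilizing controller?*

**Can Policy Iteration Be Slow for LQR?** In LQR with multiplicative noise, the state follows
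$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^{d_x},$$
where the pairs $(A_t,B_t)$ are i.i.d. with finite second moments. The stage cost is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. After a change of coordinates, $Q=I$ and $R=I$. A stabilizing controller $u=Kx$ has expected total cost $x_0^\top P_Kx_0$, and we put $J(K)=\operatorname{tr}P_K$. Starting from a stabilizing $K_0$, policy iteration computes $P_k=P_{K_k}$ and
$$K_{k+1}x=\arg\min_u\Big\{c(x,u)+\mathbb E\,(A_tx+B_tu)^\top P_k(A_tx+B_tu)\Big\}.$$
Let $P_\star$ be the optimal value matrix and $\kappa=\|P_0\|$. The number $\kappa$ bounds the effective horizon of every iterate.

Comparison with value iteration shows that $O(\kappa\log(\kappa/\varepsilon))$ steps give relative error $\varepsilon$. The published global rates likewise scale linearly with a horizon-type parameter (Fazel et al., 2018; Krauth et al., 2019; Gravell et al., 2021). The familiar slow examples only halve their error at each step, and so take $O(\log\kappa)$ steps. This leaves an exponential gap.

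### 1.1 Contributions

We determine the worst-case dependence on dimension up to logarithmic factors. Our main result is a lower bound.

**Theorem 1 (informal).** *Policy iteration can need $\Omega(d_x/\log^2d_x)$ steps to come within a factor of three of the optimal cost, on instances with $\log\kappa=O(\log^2d_x)$. It can also need $\kappa^{\Omega(1)}$ steps.*

The dependence on $d_x$ cannot be made worse.

**Theorem 2 (informal).** *On every instance, $O(d_x\log^3\kappa+\log\log(1/\varepsilon))$ steps give relative error $\varepsilon$.*

We also show that the $\kappa^{\Omega(1)}$ bound holds for the ordinary noiseless LQR, if the dimension is unrestricted and accuracy is required at every initial state.

### 1.2 Our Approach

Hard instances for finite decision processes exploit the discontinuity of the greedy choice. Here the greedy policy is an analytic function of the value matrix, so a different mechanism is needed.

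We first study *scheduled* policy iteration, in which the system is noiseless but the cost may decrease between iterations. A run can then be designed by writing down transfer functions and checking matrix inequalities. In our design, a slowly varying input along one channel is much cheaper than it appears to a one-step lookahead. We call this a *notch*. Each greedy step moves the notch into a fresh channel instead of removing it, and an error in the policy travels with it.

We use such errors to build states whose value drops from nearly one to nearly zero at a prescribed iteration. Sending noise into these states adds their values to the stage cost. This reproduces the schedule exactly, within one fixed stochastic problem.

The upper bound rests on a self-bounding inequality: a step that changes the value matrix only slightly must remove most of the remaining error.

**Related Work.** Policy iteration for LQR is due to Kleinman (1968) and Hewer (1971). Damm and Hinrichsen (2001) prove convergence of the corresponding Newton method for stochastic Riccati equations. Fazel et al. (2018) give a global linear rate governed by the optimal state covariance, and Gravell et al. (2021) extend it to multiplicative noise. Krauth et al. (2019) give a dimension-free rate and use it for model-free learning. These are the closest earlier results. We know of no earlier lower bound that exceeds every power of $\log\kappa$.

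Distracting the greedy step with a stream of small improvements is the idea behind the deceleration lanes of Friedmann (2009) and Fearnley (2010). Our notch plays a similar role. The frequency-domain form of a step is a version of Wilson's (1972) Newton iteration for spectral factorization. Other tools are credited where they are used.

### 1.3 Organization

Section 2 states the results. Section 3 develops scheduled policy iteration. Sections 4 and 5 prove the lower and upper bounds. Appendix A contains a $2\times2$ calculation used in Section 3.

### 1.4 Preliminaries

**Standard Facts.** We sometimes allow a stage cost $c(x,u)=v^\top Cv$, where $v=(x,u)$ and $C\succ0$. A gain $K$ is *stabilizing* if the map $\mathcal F_K(P)=\mathbb E(A_t+B_tK)^\top P(A_t+B_tK)$ has spectral radius below one. This holds exactly when the Bellman equation
$$x^\top Px=c(x,Kx)+x^\top\mathcal F_K(P)x$$
has a solution $P\succeq0$, and that solution is then $P_K$. The greedy gain $K^+$ is stabilizing, and $P_\star\preceq P_{K^+}\preceq P_K$.

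Write $x_+=A_tx+B_tu$, and let $H\succ0$ be the matrix of the terms quadratic in $u$ on the left side below. Completing the square gives
$$c(x,u)+\mathbb E\,x_+^\top P_Kx_+=x^\top P_Kx+\|u-K^+x\|_H^2-\|(K-K^+)x\|_H^2.\tag{1}$$

**Additional Notation.** Norms are Euclidean or spectral, and $\|y\|_H^2=y^\top Hy$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. We write $\operatorname{poly}(N)$ for a quantity bounded by a universal power of $N$, and always take $N$ larger than a universal constant. The symbol $\int$ denotes the average over the unit circle.

## 2 Main Results

### 2.1 Lower Bound

**Theorem 1.** *There is a universal constant $c_0$ with the following property. For all large $N$ and all integers $1\le D\le\lceil\log_2N\rceil$, there is a system*
$$x_{t+1}=\Big(A+\sum_{i}\omega_{t,i}A^{(i)}\Big)x_t+Bu_t,\qquad \omega_{t,i}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),$$
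*with $Q=I$, $R=I$ and a stabilizing $K_0$, such that*
$$d_x\le c_0DN^{1+1/D}\log N,\qquad \kappa\le J(K_0)\le N^{c_0D},$$
*and policy iteration satisfies*
$$J(K_N)\ge3J(K_{N+1})\ge3\operatorname{tr}P_\star.$$

The parameter $D$ trades dimension against conditioning.

- With $D=\lceil\log_2N\rceil$, we get $d_x\lesssim N\log^2N$ and $\log\kappa\lesssim\log^2N$.
- With $D$ a large constant, the initial cost is polynomial in $N$. Hence no bound of the form $d_x^{1-\epsilon}\operatorname{polylog}(J(K_0))$ holds for any $\epsilon>0$.
- With $D=1$, we get $N\ge\kappa^{1/c_0}$. The exponent $1/c_0$ is small, and we have not optimized it.

### 2.2 Upper Bound

**Theorem 2.** *Let $\Lambda=\log_2(16\kappa)$ and $0<\varepsilon\le1/2$. For every instance and every stabilizing $K_0$, we have $P_k\preceq(1+\varepsilon)P_\star$ as soon as*
$$k\ge4\Lambda^2d_x\log\kappa+\log_2\log_2(1/\varepsilon)+2.$$

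On the instances of Theorem 1 with $D=\lceil\log_2N\rceil$, this bound is $O(N\log^8N)$ for constant $\varepsilon$. The two theorems therefore match up to logarithmic factors.

### 2.3 Consequences for Noiseless Systems

**Corollary 3.** *For all large $N$ there is a noiseless LQR instance with $\kappa\le N^{c_0}$ and $P_N\not\preceq2P_\star$.*

*Proof.* Take the instance of Theorem 1 with $D=1$, and let $q$ be its number of noise terms. Introduce a state $x^w$ and an input $u^w$ for each word $w$ over $\{0,\dots,q\}$ of length at most $T$. Sum their stage costs, and use the deterministic dynamics
$$x^{\emptyset}_{t+1}=0,\qquad x^{w0}_{t+1}=Ax_t^w+Bu_t^w,\qquad x^{wi}_{t+1}=A^{(i)}x_t^w\quad(1\le i\le q).$$
Start from $u^w=K_0x^w$. All iterates are block diagonal.

Let $K_{k,h}$ and $P_{k,h}$ be the blocks at words of length $T-h$, with $P_{k,-1}=0$. Then $K_{k+1,h}$ is the greedy gain of the noisy problem for $P_{k,h-1}$, and
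$$P_{k,h}=I+K_{k,h}^\top K_{k,h}+\mathcal F_{K_{k,h}}(P_{k,h-1}).$$
In particular $P_{0,h}\preceq P_0$, which gives the bound on $\kappa$.

Each $\mathcal F_{K_k}$ is a contraction in some norm. Induction on $k$ therefore gives $K_{k,h}\to K_k$ and $P_{k,h}\to P_k$ as $h\to\infty$. For large $T$ we obtain $\operatorname{tr}P_{N,T}>2\operatorname{tr}P_{N+1,T}$, which proves the claim. ∎

## 3 Scheduled Policy Iteration and the Traveling Notch

Fix a noiseless system $(A,B)$ with $A$ stable, and cost matrices $C_0,\dots,C_{N+1}\succ0$. *Scheduled policy iteration* uses the cost $C_k$ both to compute the value $P_k$ of $K_k$ and to compute the greedy gain $K_{k+1}$. If $K_0$ is stabilizing, so is every later gain.

### 3.1 One Step in the Frequency Domain

Define
$$G(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix},\qquad M_K(z)=\begin{bmatrix}-K&I\end{bmatrix}G(z).$$
For stabilizing $K$, the inverse $M_K^{-1}=I+K(zI-A-BK)^{-1}B$ is analytic on $|z|\ge1$. Since $[A\ B]G=z(zI-A)^{-1}B$, every symmetric $P$ satisfies
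$$G^*\big([A\ B]^\top P[A\ B]-\operatorname{diag}(P,0)\big)G=0\quad\text{on }|z|=1.\tag{2}$$

**Lemma 3.1.** *Let $K^+$ and $H$ come from one step with cost $C$, and put $U=M_{K^+}M_K^{-1}$. On the unit circle,*
$$M_K^{-*}G^*CGM_K^{-1}=HU+U^*H-H.\tag{3}$$
*Equation (3) determines $(H,U)$ among pairs with $H$ constant and symmetric, $U$ analytic on $|z|\ge1$, and $U(\infty)=I$.*

*Proof.* By (1) and (2),
$$G^*CG=M_{K^+}^*HM_{K^+}-(M_{K^+}-M_K)^*H(M_{K^+}-M_K),$$
which is (3). The function $U=I+(K-K^+)(zI-A-BK)^{-1}B$ has the stated form. The constant Fourier coefficient of (3) is $H$, and the terms with negative powers of $z$ sum to $H(U-I)$. This proves uniqueness. ∎

Next, append an uncontrolled scalar state $r_{t+1}=ar_t$ with $0<a<1$. Use a positive definite cost $v^\top Cv+2r\,b^\top u+\rho r^2$ and a policy $u=Kx+gr$.

**Lemma 3.2.** *The greedy policy is $u=K^+x+g^+r$, where $K^+$ is as in Lemma 3.1 and*
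$$g^+=H^{-1}\big(I-U(1/a)\big)^\top Hg-H^{-1}M_K(1/a)^{-\top}b.\tag{4}$$
*The value of the policy $(K,g)$ at $(x,r)=(0,1)$ is*
$$\int\frac{g^\top(HU+U^*H-H)g}{|1-a/z|^2}+\frac{2b^\top M_K(1/a)^{-1}g+\rho}{1-a^2}.\tag{5}$$

*Proof.* Restricting to $r=0$ identifies $K^+$. Now start at $(0,1)$, play $u_t=Kx_t+w_t$, and let $\hat w(z)=\sum_tw_tz^{-t}$. The input has transform $M_K^{-1}\hat w$. By Parseval's identity and (3), the total cost is
$$\int\hat w^*(HU+U^*H-H)\hat w+2b^\top M_K(1/a)^{-1}\hat w(1/a)+\frac{\rho}{1-a^2}.$$
Taking $w_t=ga^t$ gives (5). If we keep $w_t=ga^t$ for $t\ge1$ and leave $w_0$ free, the terms involving $w_0$ are
$$w_0^\top Hw_0+2g^\top H(U(1/a)-I)w_0+2b^\top M_K(1/a)^{-1}w_0.$$
Their minimizer is (4). ∎

### 3.2 The Traveling Notch

Let $e=(1,0)^\top$ and $e'=(\tfrac12,\tfrac{\sqrt3}2)^\top$. The next lemma, proved in Appendix A, describes one step that carries a notch from direction $e$ to direction $e'$.

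**Lemma 3.3.** *There are a real rational $2\times2$ function $V(z)$ and a number $a\in(0,1)$ with the following properties. Parts (b)–(d) hold on the unit circle, with $\Psi=V+V^*-I$.*

*(a) $V(\infty)=I$, and $V$ has a state-space realization of order $O(\log N)$. The eigenvalues of this realization, and $a$, lie in $[0,1-1/\operatorname{poly}(N)]$.*

*(b) $\|V\|,\|V^{-1}\|\lesssim1$, $\ \lambda_{\min}(\Psi)\gtrsim1/N$, and $\Psi\preceq4I$.*

*(c) $\Psi\preceq(1+O(1/N))\operatorname{diag}(\sigma,1)$, where $1/\sigma=e'^\top V\Psi^{-1}V^*e'$.*

*(d) $|e^\top V^{-1}e'|\le1+O(1/N)$.*

*(e) $\lambda:=e^\top(I-V(1/a))e'=1+O(1/N)$.*

Part (c) allows the step to be repeated. Part (d) keeps the repeated steps well conditioned. Part (e) says that the gain $g$ in (4) survives a step.

Fix $0\le L\le N$ and an orthonormal basis $e_0,f_0,\dots,f_{L-1}$ of $\mathbb R^{L+1}$. For $0\le l<L$, set
$$e_{l+1}=\tfrac12e_l+\tfrac{\sqrt3}2f_l,\qquad d_l=-\tfrac{\sqrt3}2e_l+\tfrac12f_l.$$
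Then $d_0,\dots,d_{l-1},e_l,f_l,\dots,f_{L-1}$ is an orthonormal basis for every $l$. With $h=N^{-3}$, define $U_l$ and $H_l$ for all integers $l$:

- For $l<0$, let $U_l=I$ and $H_l=4I$.
- For $0\le l<L$, let $U_l$ act as $V$ in the coordinates $(e_l,f_l)$ and as the identity on their orthogonal complement. Let $H_l$ be $hI$ on $\operatorname{span}(d_0,\dots,d_{l-1})$ and $I$ on its orthogonal complement.
- For $l\ge L$, let $U_l=I$ and $H_l=hI$.

Put $M_l=I$ for $l\le0$ and $M_{l+1}=U_lM_l$. Finally, let
$$\Psi_l=H_lU_l+U_l^*H_l-H_l,\qquad \Phi_l=M_l^*\Psi_lM_l.$$
By (b), $hI\preceq\Psi_l\preceq4I$ on the unit circle.

**Lemma 3.4.** *There is $\delta\asymp1/N$ such that, on the unit circle and for all $l$,*
$$\Phi_{l+1}\preceq(1+\delta)\Phi_l,\qquad\|M_l^{-1}\|\le\operatorname{poly}(N),\qquad\Phi_l\succeq I/\operatorname{poly}(N).$$

*Proof.* The first claim is equivalent to $\Psi_{l+1}\preceq(1+\delta)U_l^{-*}\Psi_lU_l^{-1}$. It is immediate unless $0\le l<L$.

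In that case put $W=V^{-*}\Psi V^{-1}$. Cauchy–Schwarz gives $W\succeq\sigma e'e'^\top$, and (b) gives $W/N\succeq hI$. Adding these bounds shows that $(1+1/N)U_l^{-*}\Psi_lU_l^{-1}$ dominates the diagonal matrix with entries $h$ on $d_0,\dots,d_l$, entry $\sigma$ on $e_{l+1}$, and entries $1$ on $f_{l+1},\dots,f_{L-1}$. If $l+1<L$, apply (c) in the coordinates $(e_{l+1},f_{l+1})$. If $l+1=L$, use $\sigma\ge h$, which follows from (b) and (c).

For the second claim, note that $M_lf_j=f_j$ for $j\ge l$. Hence (b) and (d) give
$$\|M_{l+1}^{-1}e_{l+1}\|\le(1+O(1/N))\|M_l^{-1}e_l\|+O(1),$$
so $\|M_l^{-1}e_l\|\lesssim N$. For $j<l$ we have $M_l^{-1}d_j=M_j^{-1}U_j^{-1}d_j$, and $U_j^{-1}d_j$ is a bounded combination of $e_j$ and $f_j$. Thus $M_l^{-1}$ maps an orthonormal basis to vectors of norm $O(N)$.

The third claim follows from the second and $\Psi_l\succeq hI$. ∎

### 3.3 Realizing the Notch by a Schedule

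Let $c_k=(1+2\delta)^{-k}$, so that $c_k\asymp1$ for $0\le k\le N+1$.

**Proposition 3.5.** *There is a fixed negative power $\mu$ of $N$ for which the following holds for all $0\le i,L\le N$. There is a system $(A,B)$ with $O(L\log N)$ states, $L+1$ inputs and $\sum_t\|A^t\|^2\le\operatorname{poly}(N)$. There are also matrices $\Delta_0,\dots,\Delta_{N+1}$ with $\mu I\preceq\Delta_j\preceq N^2I$. Scheduled policy iteration from $K_0=0$ with costs*
$$\bar C_k=\sum_{j=k}^{N+1}\Delta_j$$
*has $M_{K_k}=M_l$, $U=U_l$ and $H=c_kH_l$ at each iteration $k=i+1+l\in\{0,\dots,N+1\}$.*

*Proof.* **The system.** Connect realizations of $U_0,\dots,U_{L-1}$ in series. Restrict to the reachable subspace, and choose coordinates in which the controllability Gramian is $I$. (If $L=0$, there is no state.) Then
$$AA^\top+BB^\top=I,\qquad \int GG^*=I.$$
Each $M_l$ is a constant real matrix times $G$. Since $\Phi_l=M_l^*H_lM_{l+1}+M_{l+1}^*H_lM_l-M_l^*H_lM_l$, each $\Phi_l$ has the form $G^*\Pi G$ with $\Pi$ real and symmetric.

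We bound the resolvent by an argument of Davies and Simon (2006). For $|z|=1$, the matrix $T=(I-A/z)^{-1}$ satisfies
$$T+T^*-I=T(I-AA^\top)T^*\succeq0.$$
In a Schur basis $T$ is triangular, and by (a) its diagonal entries have modulus at most $\operatorname{poly}(N)$. Positive semidefiniteness then bounds its other entries by $\operatorname{poly}(N)$. So $\|G\|\le\operatorname{poly}(N)$ on the circle, and Parseval's identity gives $\sum_t\|A^t\|^2\le\operatorname{poly}(N)$.

**The costs.** Put $\widetilde\Phi_k=c_k\Phi_{k-i-1}$ for $0\le k\le N+1$, and $\widetilde\Phi_{N+2}=0$. By Lemma 3.4, $\widetilde\Phi_k-\widetilde\Phi_{k+1}\succeq I/\operatorname{poly}(N)$. Choose $\mu$ so that these differences dominate $\mu G^*G$.

We use the Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 2) in the following form. Let $(A,B)$ be controllable, with no eigenvalue of $A$ on the unit circle, and let $G^*\Pi G\succeq0$ on the circle. Then there is a real symmetric $P$ with
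$$\Pi+[A\ B]^\top P[A\ B]-\operatorname{diag}(P,0)\succeq0.$$
Apply this to $\widetilde\Phi_k-\widetilde\Phi_{k+1}-\mu G^*G$ and add back $\mu I$. By (2), we obtain $\Delta_k\succeq\mu I$ with $G^*\Delta_kG=\widetilde\Phi_k-\widetilde\Phi_{k+1}$. Moreover,
$$\operatorname{tr}\Delta_k=\int\operatorname{tr}(G^*\Delta_kG)\le\operatorname{tr}\widetilde\Phi_0=4(L+1)\le N^2.$$

**The run.** We have $G^*\bar C_kG=\widetilde\Phi_k$ and $M_{K_0}=I$. If $M_{K_k}=M_l$, the left side of (3) equals $c_k\Psi_l$. Uniqueness in Lemma 3.1 gives $H=c_kH_l$ and $U=U_l$, so $M_{K_{k+1}}=M_{l+1}$. ∎

## 4 Proof of Lower Bound (Theorem 1)

We build small scheduled problems whose values record the iteration number. We then use those values to produce every schedule in the construction. All sequences in this section are indexed by $0\le k\le N+1$.

### 4.1 Ticks and Pulses

Put $\gamma=\mu N^{-4}$ and $\nu=\mu/4$. A parameter $0<\eta\le\gamma/4$ will be fixed in Section 4.2, and a universal constant $c_1\ge1$ in Lemma 4.1. We use two kinds of nonnegative sequence.

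- A *tick at $i$ with floor $\xi$* satisfies $|s_k-1|\le\gamma$ for $k\le i$, and $s_k\le\xi$ for $k>i$.
- A *pulse ending at $i$ with floor $\xi$* satisfies $N^{-c_1}\le p_k\le N^{c_1}$ for $k\le i$, and $p_k\le N^{c_1}\xi$ for $k>i$.

Floors always lie in $[\eta,N^{-c_1}]$. Every tick is a pulse.

The first lemma delays a tick by many iterations, with a loss that does not grow with the delay. Take the system of Proposition 3.5 with $i+L+2\le N$, and append the state $r_{t+1}=ar_t$. Given a tick $s$ at $i$, use the costs
$$v^\top\bar C_kv-\nu s_k(e_0^\top u)^2+\nu s_k(e_0^\top u-r)^2+\eta r^2.\tag{6}$$
The first two terms sum to at least $\frac\mu2\|v\|^2$, so these costs are positive definite. Start from the zero policy, and let $p_k$ be the value at $(x,r)=(0,1)$.

**Lemma 4.1.** *For a large enough universal $c_1$, if $s$ is a tick at $i$ with floor $\xi$, then $p$ is a pulse ending at $i+L+1$ with floor $\xi$.*

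*Proof.* Cost (6) has the form in Lemma 3.2, with $C=\bar C_k$, $b=-\nu s_ke_0$ and $\rho=\nu s_k+\eta$. Write $l=k-i-1$. Since $H_l$ commutes with $U_l^\top$, equation (4) reads
$$g_{k+1}=T_lg_k+\nu s_kc_k^{-1}H_l^{-1}M_l(1/a)^{-\top}e_0,\qquad T_l=(I-U_l(1/a))^\top.$$
By Lemma 3.4 and the maximum principle, the second term has norm at most $\operatorname{poly}(N)s_k$.

The matrix $T_l$ vanishes unless $0\le l<L$. In that range it has bounded norm, maps into $\operatorname{span}(e_l,f_l)=\operatorname{span}(e_{l+1},d_l)$, and vanishes on the orthogonal complement. By Lemma 3.3(e),
$$T_le_l\in\lambda e_{l+1}+\mathbb Rd_l,\qquad T_{l+1}d_l=0.$$
Consequently every product of consecutive matrices $T_l$ has norm $O(1)$. Also $\|T_{l-1}\cdots T_0e_0\|\ge\lambda^l\gtrsim1$ for $0\le l\le L$.

For $k\le i$ the recursion gives $g_{k+1}=\nu s_ke_0/(4c_k)$, which has norm $\asymp\nu$. The terms added at later iterations contribute at most $\operatorname{poly}(N)\xi$ in total. So for $c_1$ large,
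$$\|g_k\|\lesssim\nu\quad(k\le i),\qquad\|g_k\|\asymp\nu\quad(i<k\le i+L+1),\qquad\|g_k\|\le\operatorname{poly}(N)\xi\quad(k>i+L+1).$$
Both upper bounds on $p_k$ now follow from (5).

For the lower bound, the cost of the first time step alone gives
$$p_k\ge\tfrac\mu2\|g_k\|^2+\nu s_k(e_0^\top g_k-1)^2.$$
This is $\gtrsim\nu$ for $k\le i$, and $\gtrsim\mu\nu^2$ for $i<k\le i+L+1$. ∎

The second lemma turns a pulse back into a tick. Put $\Gamma=4N^{3c_1}/\gamma$. Take a scalar state $y$ and a scalar input $u$, with dynamics $y_{t+1}=0$ and costs
$$\eta y^2+u^2+\Gamma p_k(y-u)^2.\tag{7}$$
Start from the policy $u=y$, and let $s_k$ be the value at $y=1$.

**Lemma 4.2.** *Let $p$ be a pulse ending at $j-1$ with floor $\xi$, and suppose $\xi'=3\Gamma N^{c_1}\xi\le N^{-c_1}$. Then $s$ is a tick at $j$ with floor $\xi'$. If $p\equiv0$, then $s$ is a tick at $0$ with floor $\eta$.*

*Proof.* The policies are $u=\theta_ky$, where
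$$\theta_0=1,\qquad\theta_{k+1}=\frac{\Gamma p_k}{1+\Gamma p_k},\qquad s_k=\eta+\theta_k^2+\Gamma p_k(1-\theta_k)^2.$$
For $k\le j$ we have $1-\theta_k\le N^{c_1}/\Gamma$, so $1-\gamma/2\le s_k\le1+\eta+\gamma/4$. For $k>j$ we have $s_k\le\eta+\Gamma p_{k-1}+\Gamma p_k\le\xi'$. The case $p\equiv0$ is immediate. ∎

### 4.2 Building All the Ticks

Each use of Lemma 4.2 raises the floor by a polynomial factor, so we arrange the ticks in a shallow tree. Write $j\in\{1,\dots,N\}$ in base $m=\lceil(N+1)^{1/D}\rceil$. Its parent $\pi(j)$ is obtained by setting its lowest nonzero digit to zero. The tree has root $0$ and depth at most $D$.

If the lowest nonzero digit of $j$ is in position $q$, then $j-\pi(j)<m^{q+1}$. There are at most $N/m^q$ such $j$. Hence
$$\sum_{j=1}^N(j-\pi(j))\le DmN\lesssim DN^{1+1/D}.\tag{8}$$

Set
$$\eta=\tfrac\gamma4N^{-c_1}(3\Gamma N^{c_1})^{-D}=N^{-O(D)}.$$
We construct a tick $s^{(j)}$ at each $j=0,\dots,N$ in turn.

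- For $j=0$, use Lemma 4.2 with $p\equiv0$.
- If $j=\pi(j)+1$, apply Lemma 4.2 to $s^{(\pi(j))}$.
- Otherwise, apply Lemma 4.1 to $s^{(\pi(j))}$ with $L=j-\pi(j)-2$, and then apply Lemma 4.2 to the resulting pulse.

By the choice of $\eta$, every floor is at most $\min\{\gamma,N^{-c_1}\}$.

From now on, $(A,B)$ denotes the direct sum of all these systems, and $C_k,K_k,P_k$ denote its scheduled run. By (8), it has $O(DN^{1+1/D}\log N)$ states and inputs. We have $\|P_0\|\le\operatorname{poly}(N)$. Every tick and pulse just constructed is a diagonal entry of $P_k$.

### 4.3 Completing the Proof

**Lemma 4.3.** *There are matrices $C\succeq\eta I$ and $Y_\iota\succeq0$, where $\iota$ ranges over the state coordinates, such that*
$$C_k=C+\sum_\iota(P_k)_{\iota\iota}Y_\iota\qquad(0\le k\le N+1).\tag{9}$$

*Proof.* The costs (7) already have this form, as do the last two terms of (6). It remains to treat the first two terms of (6) in each block.

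Put $s^{(N+1)}_k=1$, and consider the square matrices $\mathsf S=(s_k^{(j)})_{k,j}$ and $\mathsf S_0=(\mathbf 1\{k\le j\})_{k,j}$. In the maximum row sum norm, $\|\mathsf S_0^{-1}\|=2$ and $\|\mathsf S-\mathsf S_0\|\le(N+2)\gamma$. So $\mathsf S$ is invertible and $\|\mathsf S^{-1}\|\le4$.

Let the symmetric matrices $Z_j$ solve $\sum_js_k^{(j)}Z_j=\bar C_k$. The matrices $\Delta_j$ solve the same system with $\mathsf S_0$ in place of $\mathsf S$. Therefore
$$\|Z_j-\Delta_j\|\le4(N+2)\gamma N^2\le\mu/4.$$
Subtract the form $\nu(e_0^\top u)^2$ from $Z_i$, where $s^{(i)}$ is the tick used in (6). The first two terms of (6) now equal $\sum_js_k^{(j)}v^\top Z_jv$, and every $Z_j\succeq\frac\mu2I$. Assign $Z_{N+1}$ to $C$, and each other $Z_j$ to the coordinate whose value is $s^{(j)}$. ∎

**Replacing the schedule by noise.** Enlarge the state to $(x,\tilde v)$, where $\tilde v$ stores the previous value of $v=(x,u)$. With independent standard Gaussian vectors $\omega_{t,\iota}$ and coordinate vectors $\mathbf e_\iota$, let
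$$x_{t+1}=Ax_t+Bu_t+\sum_\iota\mathbf e_\iota\,\omega_{t,\iota}^\top Y_\iota^{1/2}\tilde v_t,\qquad\tilde v_{t+1}=(x_t,u_t).$$
Use the fixed stage cost
$$\tfrac\eta2\big(\|x\|^2+\|u\|^2\big)+\tilde v^\top\big(C-\tfrac\eta2I\big)\tilde v.$$
Only the state matrix is random, and the cost has no state–input cross term.

Put $\widetilde P_k=\operatorname{diag}(P_k,\,C_k-\frac\eta2I)\succ0$. By (9), the stage cost plus the expected $\widetilde P_k$-value of the next state equals
$$v^\top C_kv+(Ax+Bu)^\top P_k(Ax+Bu)+\tilde v^\top\big(C_k-\tfrac\eta2I\big)\tilde v.$$
At $u=K_kx$, this is the $\widetilde P_k$-value of $(x,\tilde v)$. So the policy $u=K_kx$ is stabilizing and has value matrix $\widetilde P_k$. The minimizer over $u$ is $K_{k+1}x$. Ordinary policy iteration on this fixed problem therefore reproduces the scheduled run.

**Normalization.** Change coordinates so that $Q=I$ and $R=I$, and reuse the notation $P_k$ for the value matrices. Before this change, the cost matrices dominated $\frac\eta2I$ and $\|\widetilde P_0\|\le\operatorname{poly}(N)$. Hence $J_0:=\operatorname{tr}P_0\le N^{O(D)}$. The last tick gives a unit vector $x_\circ$ with
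$$x_\circ^\top P_Nx_\circ\ge6\,x_\circ^\top P_{N+1}x_\circ.$$

Finally, append a scalar state $o$ with cost $o^2$ and dynamics $o_{t+1}=0$. Add the term $\omega'_t\sqrt{J_0+1}\,o_tx_\circ$ to the update of the other states, where the $\omega'_t$ are fresh standard Gaussians. The gains are unchanged, and now
$$J(K_k)=\operatorname{tr}P_k+1+(J_0+1)\,x_\circ^\top P_kx_\circ.$$
Since $I\preceq P_{N+1}\preceq P_0$,
$$J(K_{N+1})\le2(J_0+1)\,x_\circ^\top P_{N+1}x_\circ\le J(K_N)/3.$$
The initial cost is still $N^{O(D)}$, and the dimension is still $O(DN^{1+1/D}\log N)$. ∎

## 5 Proof of Upper Bound (Theorem 2)

Let $E_k=P_k-P_\star$. Let $\epsilon_k$ be the least number with $P_k-P_{k+1}\preceq\epsilon_kP_k$.

**Proposition 5.1.** $E_{k+1}\preceq\Lambda^2\epsilon_kE_k$.

*Proof.* Fix $k$, take $H$ as in (1), and put $\Theta=H^{1/2}(K_k-K_{k+1})$. We work in the Hilbert space of sequences $w$ in which $w_t$ is a function of $(A_s,B_s)_{s<t}$, with $\|w\|^2=\sum_t\mathbb E\|w_t\|^2$. Play $u_t=K_{k+1}x_t+H^{-1/2}w_t$. By (1),
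$$\mathbb E\big[c(x_t,u_t)+x_{t+1}^\top P_kx_{t+1}-x_t^\top P_kx_t\big]=\mathbb E\big[\|w_t\|^2-\|\Theta x_t\|^2\big].\tag{10}$$
Summing (10) shows that the total cost is finite, so $\mathbb E\|x_t\|^2\to0$.

Write $(\Theta x_t)_t=y+Sw$, where $y$ is the response to $x_0$ and $S$ is a strictly causal linear operator. Then
$$\text{total cost}=x_0^\top P_kx_0+\|w\|^2-\|y+Sw\|^2.\tag{11}$$
Taking $w=0$ gives $\|y\|^2=x_0^\top(P_k-P_{k+1})x_0$.

**Bounding $S$ across one cut.** Let $x_0=0$, and let $w$ be supported on times before $t$. By (10), $\mathbb E\,x_t^\top P_kx_t\le\|w\|^2$. Since $c(x,u)\ge x^\top P_kx/\kappa$, this quantity shrinks by a factor $1-1/\kappa$ at each later step. (This use of the value matrix as a Lyapunov function is standard; see, e.g., Simchowitz and Foster, 2020.) Thus for $j\ge0$,
$$\sum_{s\ge t+j}\mathbb E\|\Theta x_s\|^2=\mathbb E\,x_{t+j}^\top(P_k-P_{k+1})x_{t+j}\le\epsilon_k\exp(-j/\kappa)\|w\|^2.\tag{12}$$

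**Bounding $S$.** We use the dyadic decomposition familiar from triangular truncation (Kwapień and Pełczyński, 1970). Let $T$ be the least power of two with $T\ge2\kappa$, and cut time into blocks of length $T$.

Within the blocks, $S$ is a sum of $\log_2T$ operators, one for each dyadic scale. Each maps the first half of every interval at its scale to the second half. These intervals are disjoint, so (12) bounds the norm of each operator by $\sqrt{\epsilon_k}$.

The part of $S$ that maps each block to the block $q\ge1$ places later has norm at most $\sqrt{\epsilon_k}\exp(1-q)$, again by (12). Altogether,
$$\|S\|\le\sqrt{\epsilon_k}\,(\log_2T+2)\le\Lambda\sqrt{\epsilon_k}.$$

**Comparing with the optimum.** If $\|S\|\ge1$, the proposition follows from $E_{k+1}\preceq E_k$. Otherwise apply (11) to the optimal trajectory:
$$x_0^\top E_kx_0\le(\|y\|+\|S\|\|w\|)^2-\|w\|^2\le\frac{\|y\|^2}{1-\|S\|^2}=\frac{x_0^\top(E_k-E_{k+1})x_0}{1-\|S\|^2}.$$
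Rearranging gives $E_{k+1}\preceq\|S\|^2E_k$. ∎

*Proof of Theorem 2.* We have $\det P_{k+1}\le(1-\epsilon_k)\det P_k$ and $I\preceq P_k\preceq\kappa I$. Hence some $k_0\le4\Lambda^2d_x\log\kappa$ has $\epsilon_{k_0}\le1/(4\Lambda^2)$. Proposition 5.1 gives $E_{k_0+1}\preceq E_{k_0}/4$, and therefore
$$E_{k_0+1}\preceq\tfrac13(P_{k_0}-P_{k_0+1})\preceq\tfrac13\epsilon_{k_0}P_{k_0},\qquad P_\star\succeq\big(1-\tfrac43\epsilon_{k_0}\big)P_{k_0}\succeq\tfrac23P_{k_0}.$$

Let $\rho_k=\Lambda^2\|P_\star^{-1/2}E_kP_\star^{-1/2}\|$. The last display shows that $\rho_{k_0+1}\le1/8$. For every $k$ we have $\Lambda^2\epsilon_k\le\rho_k$, so Proposition 5.1 gives $\rho_{k+1}\le\rho_k^2$. After $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further steps, $\rho_k\le\varepsilon$. ∎

## 6 Conclusion

Policy iteration for LQR with multiplicative noise takes $\widetilde\Theta(d_x)$ steps in the worst case, and its dimension-free complexity is polynomial in $\kappa$. Two quantitative gaps remain. Our bounds differ by logarithmic factors, and we place the dimension-free exponent of $\kappa$ only between a small positive constant and one. The hard instances also use many inputs and many noise sources. It would be interesting to know whether a bounded number of either suffices.

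## A Proof of Lemma 3.3

For $\zeta\in\mathbb C$, define
$$\psi(\zeta)=(1-\zeta)\big(1+\tfrac34\zeta\big),\qquad
\mathsf V(\zeta)=\begin{bmatrix}\frac12(1+\psi(\zeta))&-\frac{\sqrt3}2\zeta\\[2pt]\frac{\sqrt3}2\zeta&1-\frac18\zeta\end{bmatrix}.$$
Define $\Psi(\zeta)$ and $\sigma(\zeta)$ from $\mathsf V(\zeta)$ as in the lemma, and put $\tau(\zeta)=e^\top\mathsf V(\zeta)^{-1}e'$. We verify the inequalities for $\zeta$ near $[0,1]$, and then substitute a rational function for $\zeta$.

With $(w_1,w_2)=w=e'^\top\mathsf V$, we have
$$\sigma=\frac{\det\Psi}{w\operatorname{adj}(\Psi)w^*}.$$
This formula also defines $\sigma$ where $\Psi$ is singular.

### A.1 The Real Segment

For $\zeta=t\in[0,1]$,
$$\Psi=\operatorname{diag}\big(\psi,1-\tfrac t4\big),\qquad w_1=1-\frac{(1-t)(8-3t)}{16}\ge\frac{1+t}2,\qquad w_2=\frac{\sqrt3}2\big(1-\tfrac58t\big).$$
The denominator of $\sigma$ is at least $3/16$, so $\sigma$ is smooth near $[0,1]$. Next,
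$$1-w_1^2\ge\frac{(1-t)(8-3t)(3+t)}{32}\ge\tfrac34(1-t)\big(1-\tfrac t6\big).$$
Since $\sqrt{1+\frac34t}\,(1-\frac58t)\le(1+\frac38t)(1-\frac58t)\le1-\frac t4$, we also have
$$\frac{\psi w_2^2}{1-t/4}\le\tfrac34(1-t)\big(1-\tfrac t4\big).$$
For $t<1$, these two bounds give
$$\frac\psi\sigma=w_1^2+\frac{\psi w_2^2}{1-t/4}\le1-\frac{t(1-t)}{16}.$$
In particular $\sigma\ge\psi\ge1-t$, and so
$$\sigma-\psi\ge t(1-t)^2/16.\tag{13}$$

We also have $\det\mathsf V=\frac12(1+\psi)(1-\frac t8)+\frac34t^2\in[\frac7{16},\frac74]$, and $\tau\det\mathsf V=\frac12(1-\frac t8)+\frac34t>0$. Subtracting,
$$(1-\tau)\det\mathsf V=\frac{1-t}2\Big(1-\frac78t-\frac3{32}t^2\Big)\ge\frac{1-t}{64}.$$
Hence
$$1-\tau^2\ge(1-t)/112.\tag{14}$$

### A.2 A Thin Complex Neighborhood

For a small universal $\beta>0$, let
$$\Omega=\{t+\mathrm iq:\ 0\le t\le1,\ |q|\le\beta t(1-t)\}.$$
At $\zeta=t+\mathrm iq$,
$$\Psi_{11}=\psi(t)+\tfrac34q^2,\qquad\Psi_{22}=1-\tfrac t4,\qquad|\Psi_{12}|^2=3q^2.$$
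So on $\Omega$ we have $\det\Psi\ge(1-t)/2$ and $\operatorname{tr}\Psi\le3$.

The functions $\sigma$ and $|\tau|^2$ are smooth in $(t,q)$. They are even in $q$, because $\mathsf V(\bar\zeta)=\overline{\mathsf V(\zeta)}$. They therefore differ from their values at $q=0$ by $O(q^2)$, uniformly in $t$. For small $\beta$, (13) and (14) give $\sigma-\Psi_{11}\ge t(1-t)^2/32$ and $|\tau|\le1$. Moreover,
$$(\sigma-\Psi_{11})(1-\Psi_{22})\ge t^2(1-t)^2/128\ge3q^2.$$
We conclude that on $\Omega$,
$$\tfrac{1-t}6I\preceq\Psi\preceq3I,\qquad\Psi\preceq\operatorname{diag}(\sigma,1),\qquad|\tau|\le1,\qquad\|\mathsf V\|,\|\mathsf V^{-1}\|\lesssim1.\tag{15}$$

### A.3 The Filter

We use a filter of nearly constant phase with geometrically spaced poles, as in Oustaloup et al. (2000). Fix a universal $\alpha\in(0,\frac14]$ with $2\tan(4\alpha)\le\beta$. Let $n=O(\log N)$ be the least integer with $(1+\alpha/2)^n\ge N^3$. Define
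$$F(s)=\frac1N\prod_{j=1}^n\frac{1+(1+\alpha)2^js}{1+2^js},\qquad\chi(z)=\frac1{1+F\big(\frac{z-1}{z+1}\big)}.$$

**Values on the circle.** For $|z|=1$, the argument of $F$ is an imaginary number $\mathrm i\omega$, with $z=-1$ covered by continuity. The $j$th factor has modulus at least one, and its phase is at most $\alpha\min\{2^j|\omega|,(2^j|\omega|)^{-1}\}$ in absolute value. Thus $|F|\ge1/N$ and $|\arg F|\le4\alpha$. Writing $\chi=t+\mathrm iq$,
$$t=\frac{1+\operatorname{Re}F}{|1+F|^2},\qquad1-t=\frac{\operatorname{Re}F+|F|^2}{|1+F|^2},\qquad|q|=\frac{|\operatorname{Im}F|}{|1+F|^2}.$$
It follows that $|q|\le\tan(4\alpha)\min\{t,1-t\}$, so $\chi\in\Omega$. It also follows that $1-t\ge1/(4N)$.

**Poles.** On each of the $n$ disjoint intervals $(-2^{-j},-2^{-j}/(1+\alpha))$, the function $F$ runs from $-\infty$ to $0$. These intervals therefore contain all $n$ zeros of $1+F$. Hence the poles of $\chi$ lie in $[0,1-2^{-n-1}]$.

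**Two real points.** Since $F(1)\ge N^2$, we have $0<\chi(\infty)\le N^{-2}$. Put $a=(1-2^{-n})/(1+2^{-n})$. Since $F(2^{-n})\le\exp(2\alpha)/N\le2/N$, we have $\chi(1/a)=1-O(1/N)$.

Now set
$$V(z)=\mathsf V\big(\chi(z)-\chi(\infty)\big).$$
Part (a) holds because $\mathsf V(0)=I$, the matrix $\mathsf V$ is quadratic in $\zeta$, and $2^n\le\operatorname{poly}(N)$.

Subtracting $\chi(\infty)$ changes $\mathsf V$, $\Psi$, $\sigma$ and $\tau$ by $O(N^{-2})$. Before the subtraction, $\Psi\succeq I/(24N)$ on the circle. Parts (b)–(d) therefore follow from (15).

Part (e) follows from $e^\top(I-\mathsf V(1))=e'^\top$. ∎
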